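# WHAT DOMAIN CONSTRAINTS RULE OUT: THE EXACT SUPPORT OF RECOVERED DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When many distributions explain the same incomplete records, domain constraints are expected to eliminate some of them. Projected SFBD builds on this expectation, but leaves open which constraints exclude anything that the records have not already excluded. We answer this question for every closed convex constraint and every random linear observation process in finite dimension, with arbitrary additive noise of known law. For a light-tailed target with a positive continuous density on a convex set, we determine exactly which samples an admissible, perfectly fitting distribution can generate. The formula yields a necessary and sufficient condition for prior-restricted identifiability. It also yields a zero–one law: a valid constraint either holds for every exact fit automatically, or can be violated with probability arbitrarily close to one. For continuous trajectories, we decide between the two cases by counting readings. When reading times have full support, physiological ranges and blood-pressure relations eliminate no exact fit, even if the channels are never measured simultaneously.

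## 1 INTRODUCTION

A clinical chart shows a few values of a patient's trajectory. A generative model can reproduce the distribution of these charts perfectly and still produce trajectories that no patient has. Projected SFBD (Anonymous, 2027) confines the recovered law to a closed convex set $\mathcal G$ of physiologically admissible trajectories. Under its assumptions, the iterates approach the laws that fit the records and are supported on $\mathcal G$. The target is called *identifiable under the prior* when only one such law exists.

This leaves open what the constraint contributes. A population of records already carries information about the support, sometimes more than any single record could reveal. For example, one reading never contradicts a slope bound. Yet one randomly timed reading per patient forces every piecewise-linear exact fit to obey any slope bound that the target obeys. We therefore ask: **which trajectories survive both the records and the constraint, and when does the constraint remove any?**

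We give an exact answer (Theorem 1). Its main ingredient is a construction that moves probability outside the target's support while keeping the record distribution unchanged and the density nonnegative. For targets with a positive density on a convex set, it follows that a convex prior can create identifiability only if almost every patient lies on its boundary (Corollary 1). We also prove the zero–one law (Theorem 2) and show that exact SFBD iterates keep nonvanishing mass near every surviving trajectory (Theorem 3).

We then treat multichannel Sobolev trajectories (Theorem 4) and classify concrete medical constraints. All results concern population distributions. They do not contradict gains from projection with finite data or imperfect networks.

## 2 Related Work

Iterative recovery methods include SFBD and SFBD-OMNI (Lu et al., 2025; 2026), which use clean samples, and Projected SFBD, which uses constraints. Kholkin et al. (2026) prove that exact imputation EM fits the observed marginals, leaving the joint law undetermined. On finite state spaces, the largest support compatible with given marginals is described by the facial sets of log-linear models (Geiger et al., 2006; Fienberg & Rinaldo, 2012). Theorem 1 computes the corresponding set for convex supports and general linear measurements.

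The closest probabilistic result is the sharp Cramér–Wold theorem. Under a moment condition, a family of projections determines a law if its directions lie in no projective hypersurface, and this hypothesis cannot be dropped (Cuesta-Albertos et al., 2007; see also Bélisle et al., 1997). We borrow its moment argument, and the classical device of perturbing a density by a differential operator whose symbol vanishes on the observed directions. Elliptical laws with equal projections, which we also use, appear in Fraiman et al. (2023). Gröchenig & Jaming (2016) obtain uniqueness for measures on quadrics. These works decide whether other solutions exist. We determine where those solutions can put mass, with and without a prior.

Our geometry comes from Holmgren's uniqueness theorem. Solutions of a constant-coefficient equation continue uniquely from one open convex set to a larger one exactly when every characteristic hyperplane meeting the larger set meets the smaller (Hörmander, 1983, Theorem 8.6.8). That statement involves no positivity. We combine its geometry with a Carleman-type exponential weight to construct exact nonnegative solutions.

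## 3 Preliminaries

**Linear records.** Until Section 4.3, a clean sample is a vector $f\in\mathbb R^d$ and its record is

$$y=(A,\ Af+\varepsilon).\tag{1}$$

The pair $(A,\varepsilon)$ has a known law and is independent of $f$. The matrix $A$ has a finite, possibly random, number of rows. This covers masking, as well as irregular sampling of trajectories in a finite basis. Let $T_rp$ be the record law under $p$, and let $q=T_rp_{\rm data}$. Following Anonymous (2027), define

$$\mathcal E_r(q)=\{p:T_rp=q\},\qquad \mathfrak P_{\mathcal C}=\{p:p(\mathcal G)=1\},\qquad \mathcal S=\mathcal E_r(q)\cap\mathfrak P_{\mathcal C},$$

where $p$ ranges over all Borel probability laws. Members of $\mathcal E_r(q)$ are *exact fits*. Prior-restricted identifiability means $\mathcal S=\{p_{\rm data}\}$.

**Targets.** In finite dimension, targets are *light-tailed*: $\mathbb E e^{c|f|}<\infty$ for some $c>0$. Range bounds guarantee this, and we impose no tail condition on competing fits. Let $\mathcal K\subseteq\mathcal G$ be a closed convex set carrying the target, with support function $h_{\mathcal K}(\xi)=\sup_{f\in\mathcal K}\langle\xi,f\rangle$. We place the origin in its relative interior $\operatorname{ri}\mathcal K$ and put $L=\operatorname{span}\mathcal K$.

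A law on $\mathcal K$ is *regular on $\mathcal K$* if, on each compact subset of $\operatorname{ri}\mathcal K$, it dominates a positive multiple of Lebesgue measure on $L$.

**Exact updates.** With $u_y^k$ the posterior under $p^k$, the SFBD update is

$$p^{k+1}=(1-\gamma_k)p^k+\gamma_k\rho^k,\qquad \rho^k=\int u_y^k\,q(dy).\tag{2}$$

Exact posteriors preserve feasibility, so this is also the projected update once $p^0(\mathcal G)=1$.

## 4 The Support of Prior-Constrained Recovery

### 4.1 Trajectories That Survive

We first describe the directions about which the records are informative. Write $\pi_E$ for orthogonal projection onto a subspace $E$.

**Definition 1 (Resolved Directions).** *A real homogeneous polynomial, or form, $P$ on $E$ is* blind *if, almost surely, $P(\pi_EA^\top u)=0$ for all $u$. The set $Z(E)\subseteq E$ of* resolved directions *is the common zero set of the blind forms.*

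Thus $Z(E)$ is the real Zariski closure of the measured directions. It may contain directions that no record measures.

The relevant subspace is found in two steps. Let $\mathcal N=\{v:Av=0\text{ almost surely}\}$. First moments lead to

$$F=\{f\in\mathcal G:-\delta f\in\mathcal G+\mathcal N\text{ for some }\delta>0\},\qquad V=\operatorname{span}F.\tag{3}$$

The set $F$ is convex and contains $\mathcal K$. If $\mathcal N=\{0\}$, it is the smallest face of $\mathcal G$ containing $\mathcal K$.

For second moments, call a pair $(\Sigma,\Sigma')$ of positive semidefinite matrices *matched* if

$$\operatorname{range}\Sigma\subseteq L,\qquad \operatorname{range}\Sigma'\subseteq V,\qquad A\Sigma A^\top=A\Sigma'A^\top\ \text{almost surely}.\tag{4}$$

Sums of matched pairs are matched, so there is a largest possible range $W$ of $\Sigma'$. The pairs $(\pi_L,\pi_L)$ and $(0,\pi_{V\cap\mathcal N})$ show that $W\supseteq L+(V\cap\mathcal N)$.

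**Theorem 1.** *Every $p\in\mathcal S$ is supported in*

$$\boxed{\ \mathcal R(\mathcal K,\mathcal G)=\{f\in\mathcal G\cap W:\ \langle\xi,f\rangle\le h_{\mathcal K}(\xi)\ \text{ for all }\xi\in Z(W)\}.\ }\tag{5}$$

*If $p_{\rm data}$ is regular on $\mathcal K$, some $p\in\mathcal S$ has support exactly $\mathcal R(\mathcal K,\mathcal G)$.*

Proofs for Sections 4.1 and 4.2 are in Section A. We call $\widehat{\mathcal K}=\mathcal R(\mathcal K,\mathbb R^d)$ the *data hull* of $\mathcal K$. It is what survives without a prior. If $\mathcal K$ has nonempty interior, then $W=\mathbb R^d$ and

$$\widehat{\mathcal K}=\bigcap_{\xi\in Z(\mathbb R^d)}\{f:\langle\xi,f\rangle\le h_{\mathcal K}(\xi)\},\qquad \mathcal R(\mathcal K,\mathcal G)=\mathcal G\cap\widehat{\mathcal K}.\tag{6}$$

For such regular targets, the records and the prior together exclude only what one of them excludes alone. In particular, the prior eliminates an exact fit if and only if $\widehat{\mathcal K}\not\subseteq\mathcal G$.

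**Corollary 1.** *A regular target is identifiable under the prior if and only if $W=L$ and $Z(L)=L$. If $\mathcal K$ meets the interior of $\mathcal G$, this holds if and only if the target is identifiable without the prior.*

### 4.2 Redundant and Informative Constraints

To judge a constraint without knowing the target, define its *leakage*

$$\Lambda(\mathcal G)=\sup\{p(\mathcal G^c):\ T_rp=T_rp_{\rm data},\ \ p_{\rm data}(\mathcal G)=1\},$$

where the supremum is over targets and their exact fits. Zero leakage means that $\mathcal S=\mathcal E_r(q)$ whenever the constraint is valid.

**Theorem 2.** *For every nonempty closed convex $\mathcal G$, we have $\Lambda(\mathcal G)=0$ if $\widehat{\mathcal G}=\mathcal G$, and $\Lambda(\mathcal G)=1$ otherwise.*

Leakage measures how often a constraint is violated, while Eq. (5) determines how far violations can reach. The algorithm itself reaches that far.

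**Theorem 3.** *Let $\mathcal K$ have nonempty interior. Suppose $p_{\rm data}$ is regular on $\mathcal K$, $p^0$ is regular on $\mathcal G$, and $D_{\rm KL}(p_{\rm data}\|p^0)<\infty$. Run Eq. (2) with $0<\gamma_{\min}\le\gamma_k\le1$. Then*

$$\inf_k p^k(O)>0\qquad\text{and}\qquad p^k(M)\longrightarrow0$$

*for every open set $O$ meeting $\mathcal G\cap\widehat{\mathcal K}$ and every compact set $M$ disjoint from it.*

With $\mathcal G=\mathbb R^d$, this says that unconstrained SFBD learns exactly the data hull.

**Remark 1.** *Theorems 1 and 2 and Corollary 1 extend to some value-dependent acquisition. Suppose $r(dy|f)=a(f)b(y)r_0(dy|f)$, where $r_0$ has the form (1), $b>0$, and $a$ lies between two positive constants. Then $T_rp=b\,T_{r_0}(ap)$. Hence $p\mapsto ap/\int a\,dp$ is a bijection between the two families of exact fits. It preserves supports, regularity and light tails, and changes probabilities by bounded factors. The case $a=1$ is missingness at random with positivity.*

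### 4.3 From Coefficients to Continuous Trajectories

Now let $\mathcal H=H^s([0,\tau];\mathbb R^D)$, with $s\ge1$ an integer. A record contains finitely many exact, timestamped readings per channel. The schedule is independent of $f$, and given the counts per channel, the times have full support. Let $\mathcal D$ be the set of $n\in\mathbb N^D$ such that, with positive probability, a record has at least $n_c$ readings in every channel $c$.

Write a continuous linear functional as $\xi(f)=\sum_c\xi_c(f_c)$. Its *cost* $\kappa_c(\xi)$ in channel $c$ is the least value of $\sum_i m_i$ over finite representations

$$\xi_c(g)=\sum_i\sum_{j<m_i}a_{ij}\,g^{(j)}(t_i),\qquad m_i\le s,\tag{7}$$

and is infinite if there is no such representation. A value costs one reading, a first derivative two, and an integral infinitely many. Define

$$Z=\{\xi:\text{ every }n\in\mathbb N^D\text{ with }n\le\kappa(\xi)\text{ lies in }\mathcal D\},\qquad \widehat{\mathcal K}=\bigcap_{\xi\in Z}\{\xi\le h_{\mathcal K}(\xi)\}.$$

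**Theorem 4.** *Let $\mathcal K\subseteq\mathcal G$ be closed convex subsets of $\mathcal H$.*

*(a) For any target on $\mathcal K$, every exact fit is supported in $\widehat{\mathcal K}$.*

*(b) Suppose $\mathcal K$ has nonempty interior. Let the target be a Gaussian law whose Cameron–Martin space contains the polynomials, conditioned on $\mathcal K$. Then some $p\in\mathcal S$ has support exactly $\mathcal G\cap\widehat{\mathcal K}$.*

*(c) If $\widehat{\mathcal G}=\mathcal G$, then $\Lambda(\mathcal G)=0$. If $\widehat{\mathcal G}\ne\mathcal G$ and $\mathcal G$ has nonempty interior, then $\Lambda(\mathcal G)=1$.*

The proof is in Section B.

## 5 Worked Examples

**Physiological relations.** Projected SFBD uses channel ranges, the ordering $\mathrm{DBP}\le\mathrm{MAP}\le\mathrm{SBP}$, a minimum pulse pressure, and a band for $\mathrm{MAP}-(\mathrm{SBP}+2\,\mathrm{DBP})/3$. With fixed constants, each is an intersection of half-spaces costing at most one reading per channel.

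In the model of Section 4.3, suppose that a positive fraction of records contain all channels involved in each relation. Then Theorem 4(c) gives $\mathcal S=\mathcal E_r(q)$ for every valid target. The readings need not be simultaneous. Slope bounds are likewise redundant once a channel is sometimes read twice. Full support of the times matters: by Eq. (6), a range bound on a coordinate that is never measured is informative.

**Cumulative burden.** Let $\mathcal G=\{f:\int_0^\tau(65-f_{\rm MAP})_+\,dt\le b\}$ with $b>0$, and suppose the number of MAP readings is bounded. Narrow spikes show that every nonzero $\xi\in Z$ is unbounded above on $\mathcal G$. Hence $\widehat{\mathcal G}=\mathcal H$ and $\Lambda(\mathcal G)=1$.

**Equalities and tolerances.** Suppose each record shows a uniformly chosen pair of the three pressures. Then $Z(\mathbb R^3)$ is the union of the coordinate planes, so a MAP band of any positive width has leakage one.

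The exact MAP relation has leakage zero. Pairs determine second moments, giving $W=L$, and here $\mathcal G=L$. No single record can violate either version of the constraint.

**One reading per patient.** Consider piecewise-linear trajectories on a fixed grid, each read at one uniform time. The measured directions are $(1-t)e_j+te_{j+1}$ for $0<t<1$. Thus $Z(\mathbb R^d)$ is the union of the planes $\operatorname{span}(e_j,e_{j+1})$. Slope bounds have leakage zero, and second-difference bounds have leakage one.

**When the prior identifies.** Observe one of two coordinates at random, and let the target be uniform on a diagonal segment. Without a prior, $W=\mathbb R^2$. With $\mathcal G=\{f_1\le f_2\}$, we get $V=W=L=Z(L)$, and the target becomes identifiable. This is the boundary case allowed by Corollary 1.

Regularity cannot be omitted from that corollary. The prior $|f_1-f_2|\le1$ identifies the uniform law on its two interior points $(0,0)$ and $(2,2)$, which the marginals alone do not.

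## 6 Conclusion

We determined the support that remains possible after fitting linear records and imposing a convex prior. A constraint with nonempty interior is redundant exactly when it can be written using resolved directions. In the sampling model of Section 4.3, pointwise physiological relations are redundant, whereas a bound on cumulative burden is informative when record length is bounded. We have not characterized nonconvex supports or trajectory sets without interior, nor quantified the finite-sample value of redundant constraints.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It uses no patient data or experiments. The appendices contain the proofs, which have not been machine-checked.

## A Proofs for Linear Records

We first remove the noise, then construct the perturbation, and finally prove the theorems.

### A.1 Equivalent Laws

Write $p\sim p'$ if $A_\#p=A_\#p'$ for almost every $A$. This implies $T_rp=T_rp'$. The relation is preserved under mixtures and under common translations, dilations and convolutions.

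**Lemma 1.** *If $p$ is light-tailed and $T_rp'=T_rp$, then $p'\sim p$.*

*Proof.* Condition on $A$. The conditional characteristic function of $\varepsilon$ is nonzero near zero, so those of $A_\#p$ and $A_\#p'$ agree near zero. Their one-dimensional projections therefore have equal finite moments of all orders. A light-tailed law is determined by its moments, and the Cramér–Wold theorem finishes the proof. □

Let $P$ be blind on $E$ and let $\phi\in C_c^\infty(E)$. The signed density $P(\partial)\phi$ on $E$ has Fourier transform $P(-i\zeta)\hat\phi(\zeta)$, which vanishes at $\zeta=\pi_EA^\top u$. Hence it has total mass zero and

$$A_\#\big(P(\partial)\phi\big)=0\quad\text{almost surely}.\tag{8}$$

### A.2 A Perturbation That Is Negative Only Inside a Given Set

**Lemma 2.** *Let $Q\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $z\notin Q$ and $C=\operatorname{conv}(Q\cup\{z\})$. Let $P$ be a form of even degree $m\ge2$ such that*

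$$P(\xi)>0\quad\text{whenever }\xi\ne0\text{ and }\langle\xi,z\rangle\ge h_Q(\xi).$$

*For every compact $J\subset\operatorname{int}C$, there is $\phi\in C_c^\infty(\operatorname{int}C)$ with $P(\partial)\phi\ge0$ outside $Q$ and $P(\partial)\phi>0$ on $J\setminus Q$. The same $\phi$ works for all degree-$m$ forms sufficiently close to $P$.*

*Proof.* Translate so that $0\in\operatorname{int}Q$. The set

$$\Xi=\{\xi:h_Q(\xi)\le1=\langle\xi,z\rangle\}$$

is compact and convex, and $P$ has a positive minimum on it. Let $g_Q$ and $g$ be the gauges of $Q$ and $C$. Then

$$g(x)=\max\{\langle\xi,x\rangle:h_Q(\xi)\le1,\ \langle\xi,z\rangle\le1\}.$$

A maximizer with $\langle\xi,z\rangle<1$ is a local, hence global, maximizer without the second constraint. In that case $g(x)=g_Q(x)$. Consequently $\nabla g\in\Xi$ almost everywhere on the open set $\{g<g_Q\}$.

Choose $\max_Jg<a<b<1$. The compact set $M=\{g\le b,\ g_Q\ge1\}$ lies in $\{g<g_Q\}$. Let $\tilde g$ be a sufficiently fine mollification of $g$ by a nonnegative kernel, and put $\psi=a-\tilde g$. Then $\psi\le1$, $\psi>0$ on $J$, and $\{\psi\ge0\}\subseteq\{g\le b\}$. Since $\Xi$ is convex, $-\nabla\psi\in\Xi$ on $M$.

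For $\lambda\ge1$, set $\phi=e^{-\lambda/\psi}$ where $\psi>0$, and $\phi=0$ elsewhere. This function lies in $C_c^\infty(\operatorname{int}C)$. The $j$th derivative of $e^{-\lambda/t}$ is $e^{-\lambda/t}\sum_{i=1}^jc_{ij}\lambda^it^{-i-j}$, with $c_{jj}=1$. The chain rule therefore gives

$$P(\partial)\phi=\phi\,\Big(\frac{\lambda}{\psi^2}\Big)^m\big[P(\nabla\psi)+O(1/\lambda)\big]\qquad\text{on }\{\psi>0\}.$$

The error is uniform over this set, because $0<\psi\le1$ and the derivatives of $\psi$ are bounded there. It is also uniform over bounded sets of forms.

Since $m$ is even, $P(\nabla\psi)\ge\min_\Xi P>0$ on $M$. For large $\lambda$, the bracket is thus positive on $\{\psi>0\}\setminus Q\subseteq M$, both for $P$ and for nearby forms. Where $\psi\le0$, all derivatives of $\phi$ vanish. □

### A.3 Moving Mass

**Lemma 3.** *Let an open set $O$ meet $\mathcal R(\mathcal K,\mathcal G)$. There are compactly supported laws $\alpha\sim\beta$ such that:*

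1. *$\alpha$ has a bounded density on $L$ and is supported in $\operatorname{ri}\mathcal K$;*
2. *$\beta(\mathcal G)=1$ and $\beta(O)>0$.*

*If $\mathcal K$ has nonempty interior, $\beta$ has a bounded density and is supported in $\operatorname{int}\mathcal G$.*

*Proof.* Choose $x\in O\cap\mathcal R(\mathcal K,\mathcal G)$ and $\theta\in(0,1)$ with $z=\theta x\in O$. Let $B$ be the closed unit ball of $\mathbb R^d$.

**Step 1: An unobserved shift.** Take $f\in\operatorname{ri}F$ and write $-\delta f=g+v$ with $g\in\mathcal G$ and $v\in\mathcal N$. Then $-g/\delta=f+v/\delta$, so $g\in F$. Hence

$$v_0=\frac{g+\delta f}{1+\delta}\in\mathcal N\cap\operatorname{ri}F\subseteq W.$$

The linear form $\langle\cdot,v_0\rangle$ is blind on $W$, so $v_0\perp Z(W)$.

**Step 2: Spreading from $L$ to $W$.** Take a matched pair with ranges exactly $L$ and $W$. Scale it so that $2\Sigma^{1/2}B\subset\operatorname{ri}\mathcal K$ and $v_0+2\Sigma'^{1/2}B\subset\operatorname{ri}F$. For $R>0$, put

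$$Q_R=\theta(\mathcal K\cap RB)+(1-\theta)(v_0+\Sigma'^{1/2}B).$$

This is a compact convex subset of $\mathcal G\cap W$ with nonempty interior in $W$. For each unit $\xi\in Z(W)$,

$$\sup_Rh_{Q_R}(\xi)=\theta h_{\mathcal K}(\xi)+(1-\theta)|\Sigma'^{1/2}\xi|>\langle\xi,z\rangle.$$

The functions $h_{Q_R}$ are continuous and increase with $R$. By compactness, a single $Q=Q_R$ satisfies

$$h_Q(\xi)>\langle\xi,z\rangle\qquad\text{for all }\xi\in Z(W)\setminus\{0\}.\tag{9}$$

Let $Y$ and $U$ be independent and uniform on $\mathcal K\cap RB$ and $B$, respectively. Define

$$\alpha=\operatorname{Law}\big(\theta Y+2(1-\theta)\Sigma^{1/2}U\big),\qquad \alpha'=\operatorname{Law}\big(\theta Y+(1-\theta)(v_0+2\Sigma'^{1/2}U)\big).$$

The characteristic function of $U$ is radial, so Eq. (4) and $Av_0=0$ give $\alpha\sim\alpha'$. The law $\alpha$ has property 1. The law $\alpha'$ is supported in $\operatorname{ri}F$ and has a bounded density on $W$.

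This density is bounded away from zero on $Q$. Indeed, the density of $\Sigma'^{1/2}U$ is bounded away from zero on $\frac34\Sigma'^{1/2}B$. Moreover, balls of a fixed radius centered in $\mathcal K\cap RB$ contain $Y$ with uniformly positive probability.

**Step 3: Reaching $z$.** If $z\in Q$, take $\beta=\alpha'$. Otherwise, the unit vectors $\xi\in W$ with $\langle\xi,z\rangle\ge h_Q(\xi)$ form a compact set, which misses $Z(W)$ by Eq. (9). So finitely many blind forms have no common zero on it. A sum of suitable even powers of them is a blind form $P$ that is positive there.

Apply Lemma 2 in $W$, taking $J$ to be a small closed ball in $(O\cap\operatorname{int}C)\setminus Q$. Set $\beta=\alpha'+cP(\partial)\phi$. The perturbation is negative only on $Q$, so $\beta$ is a probability law for small $c>0$. It gives positive mass to $J$, and $\beta\sim\alpha$ by Eq. (8). The remaining claims follow from $\operatorname{supp}\phi\subset\operatorname{int}C$ and $C\subseteq\mathcal G$. □

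### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Let $X$ have law $p_{\rm data}$, and let $X'$ have law $p\in\mathcal S$. For the first assertion we may assume $\mathbb EX=0$. To arrange this, mix both laws with the same point mass at $-\delta\,\mathbb EX\in\mathcal K$, for small $\delta>0$.

**Step 1: First moments.** By Lemma 1, there is a full-measure set of matrices $A$ for which $AX'$ and $AX$ have the same law and $A\mathcal N=0$. Their rows span $\mathcal N^\perp$. With $\pi=\pi_{\mathcal N^\perp}$, it follows that $\pi X'$ is light-tailed and has mean zero.

Let $E$ be the smallest subspace carrying $\pi X'$. Then $0$ is interior to $\pi\mathcal G\cap E$ in $E$. Otherwise a nonzero linear functional on $E$ would be nonnegative on this convex set. Having mean zero, it would vanish at $\pi X'$ almost surely, contradicting minimality. Thus, almost surely, $-\delta\pi X'\in\pi\mathcal G$ for some $\delta>0$. This means $X'\in F\subseteq V$.

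**Step 2: Second moments.** Let $\tilde X$ be the component of $X'$ orthogonal to $V\cap\mathcal N$. The map $\pi$ is injective on $V\cap(V\cap\mathcal N)^\perp$, so $\tilde X$ is a linear function of $\pi X'$ and is light-tailed. Also $A\tilde X=AX'$. Hence $(\mathbb EXX^\top,\mathbb E\tilde X\tilde X^\top)$ is matched, which gives $\tilde X\in W$ and $X'\in W$ almost surely.

**Step 3: Higher moments.** Each form $\xi\mapsto\mathbb E\langle\xi,\tilde X\rangle^j-\mathbb E\langle\xi,X\rangle^j$ is blind on $W$. So is $\langle\cdot,v\rangle$ for $v\in V\cap\mathcal N$. For $\xi\in Z(W)$, the variable $\langle\xi,X'\rangle=\langle\xi,\tilde X\rangle$ therefore has the moments, and hence the law, of $\langle\xi,X\rangle$. This proves $\operatorname{supp}p\subseteq\mathcal R(\mathcal K,\mathcal G)$.

**Step 4: Attainment.** Let the target be regular, and let an open set $O$ meet $\mathcal R(\mathcal K,\mathcal G)$. With $\alpha,\beta$ from Lemma 3, regularity gives $c\alpha\le p_{\rm data}$ for some $c>0$. Then

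$$p_O=p_{\rm data}+c(\beta-\alpha)\in\mathcal S,\qquad p_O(O)>0.\tag{10}$$

Mix these laws with positive weights over all such $O$ in a countable base. □

*Proof of Corollary 1.* If $W=L=Z(L)$, Steps 2 and 3 and the Cramér–Wold theorem give uniqueness.

If $W\ne L$, the law $\alpha'$ in Lemma 3 gives zero mass to $L$, so $p_{\rm data}+c(\alpha'-\alpha)$ is another member of $\mathcal S$. If $Z(L)\ne L$, take a nonzero blind form $P$ on $L$ and a nonzero $\phi\in C_c^\infty(\operatorname{ri}\mathcal K)$. The Fourier transform shows that $P(\partial)\phi\ne0$, and adding a small multiple of it gives another member.

Finally, if $\mathcal K$ meets $\operatorname{int}\mathcal G$, then $0\in\operatorname{int}\mathcal G$ and $V=\mathbb R^d$. The criterion is then the same as for $\mathcal G=\mathbb R^d$. □

### A.5 Proof of Theorem 2

Use the preceding notation with support $\mathcal G$ and prior $\mathbb R^d$. If $\widehat{\mathcal G}=\mathcal G$, Theorem 1 gives zero leakage. If $W\ne L$, the pair $\alpha\sim\alpha'$ gives leakage one. It remains to treat $W=L$ and $\widehat{\mathcal G}\ne\mathcal G$. We work in $L\cong\mathbb R^n$.

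**Step 1: Reduction to a half-space.** A full-dimensional closed convex set is the intersection of its tangent half-spaces, meaning those that are the unique supporting half-space at some boundary point (Rockafellar, 1970, Theorem 18.8). One of them, tangent at a point $w$, excludes a point of $\widehat{\mathcal G}$. Its outer normal is therefore outside $Z(L)$. Choose coordinates $x=(x_1,x')$ in which this normal is $e_1$. Choose a blind form $P$ of even degree $m$ with $P(e_1)=1$.

The open sets $t\operatorname{int}(\mathcal G-w)$ increase to $\{x_1<0\}$ as $t\to\infty$. So for large $t$, the map $x\mapsto w+x/t$ sends a given compact subset of $\{x_1<0\}$ into $\mathcal G$. It always sends $\{x_1>0\}$ outside $\mathcal G$.

It therefore suffices to find compactly supported laws $\alpha\sim\beta$ with $\alpha(x_1\le0)=1$ and $\beta(x_1>0)$ arbitrarily close to one. A small common shift then makes the first inequality strict.

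**Step 2: A positive reserve.** Put $P_\eta(\zeta)=P(\zeta_1,\eta\zeta')$, which tends to $\zeta_1^m$ as $\eta\to0$. Apply Lemma 2 to $\zeta_1^m$, with $Q$ the unit ball around $-2e_1$, $z=2e_1$, and a small cube $J=[-\ell,\ell]^n$. This gives $\Phi_1$ and $c_0>0$ such that, for all small $\eta$,

$$P_\eta(\partial)\Phi_1\ge0\ \text{ on }\{x_1\ge0\},\qquad P_\eta(\partial)\Phi_1\ge c_0\ \text{ on }J.$$

**Step 3: Crossing the boundary.** For $0<\delta<\ell$, let $b_+$ be a smooth probability density supported in $(0,\delta)$, and put $b_-(t)=b_+(-t)$. The moments of $b_+-b_-$ of orders $0,\dots,m-1$ are $O(\delta)$. Using fixed test functions on $(-\ell,0)$ dual to these monomials, choose $e_\delta$ with the same moments and $\|e_\delta\|_1=O(\delta)$. Then $b_+-b_--e_\delta=G^{(m)}$ for some $G\in C_c^\infty(-\ell,\ell)$.

Let $b$ be a smooth probability density supported in $(-\ell,\ell)^{n-1}$, and set

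$$\Phi=G\otimes b+\delta\Phi_1,\qquad \mu=P_\eta(\partial)\Phi.$$

The function $P_\eta(\partial)(G\otimes b)$ is supported in $J$. For small enough $\eta>0$, depending on $\delta$, it is uniformly within $\delta c_0$ of $G^{(m)}\otimes b$. Therefore

$$\mu\ge0\ \text{ on }\{x_1\ge0\},\qquad \|\mu-(b_+-b_-)\otimes b\|_1=O(\delta).$$

Finally, $\mu(x_1,\eta x')=P(\partial)[\Phi(x_1,\eta x')]$. By Eq. (8), the normalized negative and positive parts of this function are laws $\alpha\sim\beta$. They satisfy $\alpha(x_1\le0)=1$ and $\beta(x_1>0)\ge1-O(\delta)$. □

### A.6 Proof of Theorem 3

**Step 1: Descent toward every exact fit.** We use the descent argument of Anonymous (2027, Section B.5), with any $p\in\mathcal S$ satisfying $D_{\rm KL}(p\|p^0)<\infty$ in place of the target. Put $D_k=D_{\rm KL}(q\|T_rp^k)$. The chain rule and joint convexity give $D_{\rm KL}(p\|p^k)\ge D_k+D_{\rm KL}(p\|\rho^k)$. Hence

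$$D_{\rm KL}(p\|p^{k+1})\le D_{\rm KL}(p\|p^k)-\gamma_kD_k.\tag{11}$$

Taking $p=p_{\rm data}$ shows that $D_k\to0$, so $T_rp^k\to q$ in total variation.

**Step 2: Persistent mass.** By Lemma 3 and regularity of $p^0$, the law in Eq. (10) satisfies $p_O\le p_{\rm data}+c'p^0$ for some $c'$. Thus $H=D_{\rm KL}(p_O\|p^0)$ is finite. Eq. (11) and data processing through the indicator of $O$ give

$$p^k(O)\ge\exp\big(-(H+\log2)/p_O(O)\big)\qquad\text{for all }k.$$

**Step 3: Vanishing mass.** The function $v\mapsto\mathbb E\min(|Av|,1)$ is continuous and positive on the unit sphere of $\mathcal N^\perp$. So $\Pr(|Av|\ge c)\ge c$ there for some $c>0$. With $X^k$ distributed as $p^k$,

$$c\Pr(|\pi X^k|>R)\le\Pr(|AX^k+\varepsilon|\ge cR/2)+\Pr(|\varepsilon|\ge cR/2).$$

Hence the laws $\pi_\#p^k$ are tight. They have the same record laws as $p^k$, and $T_r$ is weakly continuous by dominated convergence. Every limit point is therefore an exact fit, and is supported in $\widehat{\mathcal K}$ by Theorem 1.

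Since $p^k(\mathcal G)=1$, we may assume $M\subseteq\mathcal G$, so that $M$ misses $\widehat{\mathcal K}$. As $\widehat{\mathcal K}+\mathcal N=\widehat{\mathcal K}$, the compact set $\pi M$ also misses it. The portmanteau theorem gives $p^k(M)\le\pi_\#p^k(\pi M)\to0$. □

## B Proof for Continuous Trajectories

### B.1 Detecting Unresolved Functionals

The following lemma adapts Kronecker's classical argument for Hankel matrices of finite rank.

**Lemma 4.** *Let $\xi\notin Z$. There is a form $P(\zeta)$ in finitely many of the numbers $\zeta_c(t^j)$ such that $P(\xi)\ne0$ and, almost surely, $P$ vanishes on all linear combinations of a record's evaluation functionals.*

*Proof.* We first show that the Hankel matrix $(\xi_c(t^{i+j}))_{i,j\ge0}$ has rank at least $\kappa_c(\xi)$. Suppose its rank is $m<\infty$. Its first $m+1$ columns are dependent, so a nonzero polynomial $w$ of degree at most $m$ satisfies $\xi_c(wg)=0$ for all polynomials $g$. By density, this holds for all $g\in H^s$.

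Let $t_i$ be the roots of $w$ in $[0,\tau]$, with multiplicities $m_i$. A smooth function vanishing to order $m_i$ at each $t_i$ is a smooth multiple of $w$. So on smooth functions, $\xi_c(g)=\sum_i\sum_{j<m_i}a_{ij}g^{(j)}(t_i)$.

For $j\ge s$, test this identity on $(t-t_i)^j\chi((t-t_i)/\epsilon)$, where $\chi$ is a smooth cutoff equal to one near zero. The value is $j!\,a_{ij}$ for small $\epsilon$, while the $H^s$ norm is $O(\epsilon^{j-s+1/2})$. Thus $a_{ij}=0$. By density, Eq. (7) holds on $H^s$, and $\kappa_c(\xi)\le m$.

Now choose $n\le\kappa(\xi)$ with $n\notin\mathcal D$. For each channel with $n_c\ge1$, choose an $n_c\times n_c$ Hankel minor that is nonzero at $\xi$. Let $P$ be their product. Almost surely, some channel has fewer than $n_c$ readings. Each evaluation has Hankel rank one, so that channel's minor vanishes. □

### B.2 Proof of Theorem 4

**Step 1: Resolved functionals.** An exact fit and the target give the same law to the readings at almost every schedule. By full support and continuity of trajectories, they agree at every finite collection of times whose count vector lies in $\mathcal D$.

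Each $\xi\in Z$ is a pointwise limit of combinations of evaluations at such collections. In channels of finite cost, replace the derivatives at $t_i$ by difference quotients on $m_i$ nearby nodes, using $H^s\subset C^{s-1}$. In channels of infinite cost, use the density of the span of evaluations in the dual of $H^s$.

Thus $\xi(f)$ has the same law under both distributions. The support of the fit lies in each half-space defining $\widehat{\mathcal K}$. This proves (a) and the first assertion of (c).

**Step 2: A finite-dimensional section.** Suppose $\mathcal K$ has nonempty interior, and translate so that $0\in\operatorname{int}\mathcal K$. Let an open set $O$ meet $\mathcal G\cap\widehat{\mathcal K}$. This convex set has nonempty interior and polynomials are dense. So it contains a polynomial $x$ with $z=\theta x\in O$ for some $\theta\in(0,1)$.

The set $\Xi=\{\xi:h_{\mathcal K}(\xi)\le1\le\xi(z)\}$ is weakly compact. It misses $Z$, because $\xi(z)\le\theta h_{\mathcal K}(\xi)$ for $\xi\in Z$. The forms in Lemma 4 are weakly continuous, so finitely many of them have no common zero on $\Xi$. Let $E$ be a finite-dimensional space of polynomial trajectories containing $z$ and all monomials that these forms use. On $E$, the records have the form (1), and the selected forms are blind.

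We claim that $z$ lies in the data hull of $\mathcal K\cap E$, computed within $E$. Otherwise, after scaling, some $\zeta\in Z(E)$ satisfies $h_{\mathcal K\cap E}(\zeta)<1=\zeta(z)$. Then $\zeta$ is dominated on $E$ by the gauge of $\mathcal K$. The Hahn–Banach theorem extends it to an element of $\Xi$. All selected forms vanish at this extension, a contradiction.

**Step 3: Attainment.** Choose an open ball $O'$ around $z$ such that the concentric ball of twice its radius lies in $O$. Apply Lemma 3 in $E$, with support $\mathcal K\cap E$, prior $\mathcal G\cap E$ and open set $O'\cap E$. We obtain $\alpha\sim\beta$ with bounded densities on $E$ and $\beta(O')>0$. Since $0\in\operatorname{int}\mathcal K$, their compact supports lie in $\operatorname{int}\mathcal K$ and $\operatorname{int}\mathcal G$, respectively. Choose $\delta$ smaller than the radius of $O'$ and than the distances from these supports to the respective complements.

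Let $X$ have the unconditioned Gaussian law $\nu$. Because $E$ lies in its Cameron–Martin space, $X=X_E+X^\perp$ with independent summands and $X_E$ a nondegenerate Gaussian on $E$. The Cameron–Martin space is dense, so $\Pr(\|X\|<\delta)>0$. By Fubini's theorem, after moving a deterministic vector of $E$ between the summands, $\Pr(\|X^\perp\|<\delta)>0$.

Let $\sigma$ be the law of $X^\perp$ conditioned on this event. Then $\alpha*\sigma$ is carried by $\mathcal K$ and dominated by a multiple of $\nu$. Also, $\beta*\sigma$ is carried by $\mathcal G$ and gives positive mass to $O$. For small $c>0$,

$$p_{\rm data}+c\,(\beta*\sigma-\alpha*\sigma)$$

therefore belongs to $\mathcal S$ and gives positive mass to $O$. A countable mixture proves (b).

**Step 4: Leakage.** Suppose $\mathcal G$ has nonempty interior and $\widehat{\mathcal G}\ne\mathcal G$. Apply Step 2 with support $\mathcal G$, prior $\mathcal H$ and $O=\mathcal G^c$. The resulting section $\mathcal G\cap E$ differs from its data hull in $E$. Theorem 2 gives leakage one among laws on $E$, which completes (c). □
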